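# Exploring the Cone Effect That Weight Decay Leaves in Long-Tailed Recognition

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight balancing is a simple and accurate method for long-tailed recognition. Its first stage is thought to work partly because weight decay shrinks the parameters of batch normalization and suppresses the cone effect, the tendency of features from different classes to point in similar directions. Existing theory predicts complete suppression: optimal ReLU features of different classes are orthogonal. We show that this prediction fails when the normalization statistics come from mini-batches. With $C$ classes and batch size $B$ satisfying $\log^2C\ll B\ll C^2/\log^2C$, we determine the leading correction to the optimal objective and the structure of all near-minimizers, for any class sizes with bounded imbalance factor. However wide the last layer is, the mean inter-class cosine similarity is an explicit constant times $B^{-1/2}$, and each neuron serves order $C/\sqrt B$ classes. For a class with $N_k$ samples, the share of neurons that it activates and the strength of each activation are both proportional to $N_k^{-1/6}$. The cone closes when $B\gg C^2\log C$. It also closes for small batches if weight decay on the last normalization layer is replaced by feature regularization.

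## 1 Introduction

In long-tailed recognition (LTR), a few head classes supply most of the training samples, while accuracy is measured with all classes weighted equally. Weight balancing (WB; Alshammari et al., 2022) handles this in two stages. It first trains the whole network with cross entropy (CE) and a well-tuned weight decay (WD), and then retrains the classifier.

Hasegawa and Sato (2024) connected the first stage to the cone effect of Liang et al. (2022). They proved an upper bound on inter-class cosine similarity when the classifier is an equiangular tight frame (ETF) and the gradients and feature norms are small. They also observed that WD shrinks the scaling parameters of batch normalization (BN) and makes the training features of tail classes longer than those of head classes. This led them to add feature regularization (FR), an explicit penalty on feature norms.

We ask how much of the cone survives when the first stage is solved optimally. There is an apparent answer. With statistics computed on the whole dataset, WD on the last BN layer is equivalent to FR, and the optimal nonnegative features under FR are orthogonal (Dang et al., 2024). However, BN fixes the energy of a neuron *in every batch*. A neuron devoted to one class must divide this energy among a fluctuating number of samples. We show that this effect changes the optimal representation, even when every class appears many times in a typical batch.

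**Contribution** We solve the mini-batch problem to leading order as the number of classes grows.

- WD leaves a cone (Theorem 1 in Sec. 4.2).
  - The mean inter-class cosine similarity is $1/(2\sqrt B)$ times an explicit factor, which equals $1$ for balanced data.
  - The axis of the cone can be read from the BN parameters.
- The optimal features form a sparse binary code (Theorem 2 in Sec. 4.3).
  - Each neuron serves order $C/\sqrt B$ classes.
  - Tail features are longer for two reasons: they activate more neurons, and they activate them more strongly. Both effects have exponent $1/6$.
- One neuron per class is recovered at $B=C^{2+o(1)}$. With FR in place of WD on BN, $B\gg\log C$ suffices (Theorem 3 in Sec. 5).

Thus WD on BN and FR, which agree in the full-batch setting, select different geometries in mini-batch training. The lower bound behind these results permits any network below the last BN layer, including one that mixes information across the batch.

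## 2 Related Work

Papyan et al. (2020) described neural collapse (NC). It is usually analyzed by treating the last-layer features as free variables (Mixon et al., 2020; Fang et al., 2021), and Thrampoulidis et al. (2022) extended this analysis to imbalanced classes.

The closest result to ours is that of Dang et al. (2024). They solved the problem with CE, nonnegative features and arbitrary class sizes, and found orthogonal class means. Orthogonality also holds for ReLU features under the supervised contrastive loss, where it survives suitable mini-batching (Kini et al., 2024), and for gradient flow on orthogonally separable data (Min et al., 2025). Súkeník et al. (2024) showed that several regularized layers can favor low-rank solutions over NC. Our mechanism needs only one layer.

Ergen et al. (2022) gave convex formulations of BN networks with full-batch statistics. Pan and Cao (2023) proved approximate NC under WD on the classifier and the last BN layer. We use the same kind of objective. Their model has balanced data, no shifting parameter and no ReLU after BN, and it does not treat fluctuations between batches.

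Luo et al. (2019) approximated the effect of these fluctuations by a penalty on the scaling parameter, with a term proportional to kurtosis divided by $B$. This idea underlies one of our two competing costs. We need a bound valid for all activation profiles, which Lemma 3 provides. Morcos et al. (2018) observed that BN lowers the class selectivity of neurons, and Theorem 2 gives a quantitative law of this kind.

## 3 Preliminaries

The training set has $N$ samples, of which $N_k$ belong to class $k\in\{1,\dots,C\}$. Let $\pi_k=N_k/N$, $q_k=C\pi_k$, and $\rho=\max_kN_k/\min_kN_k$. For $v\in\mathbb R^C$, write $\langle v\rangle=\frac1C\sum_kv_k$. Operations inside $\langle\cdot\rangle$ are entrywise, and $m_\alpha=\langle q^\alpha\rangle$.

**Mini-Batch Objective** A batch consists of $B$ independent uniform draws from the training set, with labels $y_1,\dots,y_B$. A backbone maps the batch to $z\in\mathbb R^{B\times d}$ and commutes with permutations of the samples. Let $\bar z_a$ and $\hat\sigma_a^2$ be the batch mean and variance of column $a$. The feature of sample $i$ has coordinates

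$$
g_{ia}=\Big[\gamma_a\frac{z_{ia}-\bar z_a}{\sqrt{\hat\sigma_a^2+\varepsilon}}+\beta_a\Big]_+ ,
$$

where $\varepsilon\ge0$ and $0/0=0$. With a classifier $W\in\mathbb R^{d\times C}$, the objective is

$$
F=\mathbb E\,\ell_{\rm CE}(W^\top g_1,y_1)+\frac\lambda2\big(\|W\|_F^2+\|\gamma\|^2+\|\beta\|^2\big).
$$

We minimize over $W,\gamma,\beta$ and the backbone. The family of backbones is arbitrary, provided it contains every class code, meaning every map in which $z_i$ is a function of $y_i$ alone. This is the usual unconstrained-features assumption.

The backbone is not penalized. If $\varepsilon=0$ and shrinking its parameters only rescales $z$, its penalty can be made arbitrarily small. Including that penalty then changes none of our results about $F$.

Define $r\in\mathbb R^d$ by $r_a=\sqrt{\gamma_a^2+\beta_a^2}$. Every batch satisfies

$$
g_{ia}\ge0,\qquad \frac1B\sum_{i=1}^Bg_{ia}^2\le r_a^2. \tag{1}
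$$

**Cone Index** Let $\mu_k=\mathbb E[g_1\mid y_1=k]$. We measure the cone effect by

$$
\operatorname{cone}=\frac{\sum_{j\ne k}\sqrt{\pi_j\pi_k}\,\mu_j^\top\mu_k}{\sum_{j\ne k}\sqrt{\pi_j\pi_k}\,\|\mu_j\|\|\mu_k\|},
$$

which is a weighted mean of the inter-class cosine similarities.

**Full-Batch Reference** Put $c=\sqrt{C/(C-1)}$, $\lambda_C=\lambda/c$, and $\psi(t)=\log(1+(C-1)e^{-t})$. Define

$$
\tau_k=\log\Big((C-1)\Big(\frac{\sqrt{\pi_k}}{\lambda_C}-1\Big)\Big),\qquad M=\sum_k\sqrt{\pi_k}\,\tau_k,\qquad F_0=\sum_k\pi_k\psi(\tau_k)+\lambda_CM .
$$

Suppose that the features are free and nonnegative, and that $\mathbb E\|g_1\|^2$ replaces $\|r\|^2$ in the penalty. If $d\ge C$ and all $\tau_k>0$, every minimizer has collapsed, mutually orthogonal classes with margins $\tau_k$ and $\|\mu_k\|^2=\tau_k/(c\sqrt{\pi_k})$ (Dang et al., 2024, Theorem 4.1). The minimum is $F_0$. We use this result only for comparison.

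## 4 Role of Mini-Batch Statistics in First Training Stage

We fix the asymptotic regime in Sec. 4.1. We then determine the cone in Sec. 4.2 and the code that produces it in Sec. 4.3. All proofs are in Appendix A.2.

### 4.1 Settings

All limits are taken as $C\to\infty$. Throughout, for fixed constants $\rho_0$ and $K_0$,

$$
\rho\le\rho_0,\qquad C^{-K_0}\le\lambda\le\tfrac12\min_k\sqrt{\pi_k}.
$$

The upper bound on $\lambda$ keeps the problem away from minority collapse. Implied constants may depend on $\rho_0$ and $K_0$. We write $x\ll y$ for $x/y\to0$ and $x\sim y$ for $x/y\to1$. A relation holds for *almost all classes* if it holds uniformly on a set of $C-o(C)$ classes.

In this section we also assume

$$
\log^2C\ll B\ll\frac{C^2}{\log^2C},\qquad d\ge B\log^2C. \tag{2}
$$

There is no upper limit on $d$. The results are expressed through

$$
s=\frac{m_{1/6}}{m_{1/2}},\qquad \kappa=\frac{s^{3/2}}{2\sqrt B},\qquad p_k=\frac{q_k^{-1/6}}{2\sqrt{B\,m_{1/6}\,m_{1/2}}}.
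$$

For balanced data, $s=1$ and $\kappa=p_k=1/(2\sqrt B)$. A *near-minimizer* is a sequence of parameters with $F\le(1+o(B^{-1/2}))\inf F$.

### 4.2 WD leaves inter-class cosine similarity of order $B^{-1/2}$

**Theorem 1.** *Under (2),*

$$
\inf F=\big(1+\kappa+o(\kappa)\big)F_0 .
$$

*Every near-minimizer satisfies*

$$
\operatorname{cone}\sim\frac{m_{1/2}}{m_{1/4}^2}\,\kappa
\qquad\text{and}\qquad
\cos^2(\mu_k,r)\sim p_k\ \text{ for almost all classes.}
$$

The class means therefore lie around the axis $r$, and tail classes lie closer to it than head classes. Extra width does not remove this cone.

An informal calculation explains the balanced case. Suppose that a neuron fires on a fraction $p$ of the classes. Its mean activation does not help to distinguish classes, which wastes a fraction of about $p$ of its energy. The number of active samples in a batch also fluctuates, which wastes a fraction of about $1/(4Bp)$. The sum is smallest at $p=1/(2\sqrt B)$. The proof shows that neither graded activations nor a batch-dependent backbone can do better.

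The theorem also bears on the second stage of WB. Hasegawa and Sato (2024, Theorems 2 and 3) approximate the retrained weight of class $k$ by a multiple of $\mu_k$. Their error bound has a term of relative size $\|\mu\|/\|\mu_k\|$, where $\mu=\frac1C\sum_j\mu_j$. Orthogonal features would make this term of order $C^{-1/2}$. Equation (16) shows that it is of order $B^{-1/4}$ for almost all classes.

### 4.3 WD makes tail classes activate more neurons and activate them more strongly

Define the *share* of a set of neurons as the sum of $r_a^2/\|r\|^2$ over that set.

**Theorem 2.** *Under (2), every near-minimizer admits sets $A_1,\dots,A_d\subseteq\{1,\dots,C\}$ with the following properties.*

1. *The features satisfy $\mathbb E\|g_1-\hat\mu_{y_1}\|^2=o(\mathbb E\|g_1\|^2)$, where*
$$
\hat\mu_{ka}=r_a\,(4sB)^{1/4}\,q_k^{-1/6}\,\mathbf 1[k\in A_a].
$$
2. *The neurons with $A_a=\emptyset$ have share $o(1)$. Uniformly over the other neurons,*
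$$
\sum_{k\in A_a}q_k^{1/3}\sim\frac{C\sqrt s}{2\sqrt B}.
$$
3. *For almost all classes $k$, the neurons with $k\in A_a$ have share $(1+o(1))p_k$.*

Orthogonal nonnegative features require each neuron to serve at most one class. Here the number of classes per neuron tends to infinity.

The theorem also refines the observation that tail features are longer. The squared norm remains proportional to $N_k^{-1/2}$, as in the full-batch problem. That problem leaves open how the norm is divided among neurons, whereas mini-batch BN determines it:

$$
\|\mu_k\|^2\ \propto\ \underbrace{N_k^{-1/6}}_{\text{share of active neurons}}\times\underbrace{N_k^{-1/3}}_{\text{squared activation}} .
$$

For the exponential profile with $C=100$, $\rho=100$ and $B=64$, the leading term of the cone index is about $0.077$. The tail-to-head ratio of $p_k$ is about $2.15$. These numbers only illustrate the formulas, since we have no error bound at that size.

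## 5 Is the Cone Really Unavoidable?

The cone arises from the fluctuation of batch statistics together with the penalty on $r$. We now remove each cause in turn. Let

$$
F_{\rm FR}=\mathbb E\,\ell_{\rm CE}(W^\top g_1,y_1)+\frac\lambda2\big(\|W\|_F^2+\mathbb E\|g_1\|^2\big).
$$

The features still pass through mini-batch BN, but $\gamma$ and $\beta$ are not penalized.

**Theorem 3.** *Let $d\ge C$, and consider either*

- *(a) the objective $F$ with $B\gg C^2\log C$, or*
- *(b) the objective $F_{\rm FR}$ with $\varepsilon>0$ and $B\gg\log C$.*

*The infimum is $(1+o(1/C))F_0$. Every sequence of parameters with objective $(1+o(1/C))F_0$ satisfies $\operatorname{cone}=o(1/C)$.*

Thus $C\cdot\operatorname{cone}$ tends to infinity under (2) and to zero when $B\gg C^2\log C$. This locates the transition at $B=C^2$, up to logarithmic factors.

Part (b) shows that FR can do something that WD on BN cannot. It requires FR to replace WD on the last BN layer. It does not cover the method of Hasegawa and Sato (2024), which keeps both penalties and fixes the classifier.

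## 6 Conclusion

We determined the representation selected by CE and WD when the last layer uses mini-batch BN followed by ReLU. Over a wide range of batch sizes below $C^2$, it is a sparse binary code with a cone of size $B^{-1/2}$. Class imbalance enters both the density and the amplitude of the code with exponent $1/6$.

The results are asymptotic and assume a bounded imbalance factor and a backbone that can fit the labels. They concern training-mode features near the global optimum. We have not run experiments, and whether SGD reaches this optimum and how the cone affects test accuracy remain open.

## A Appendix

### A.1 Notation

The proofs use the following additional notation.

| Variable | Definition |
|---|---|
| $T$ | $\log C$ |
| $V_k$ | $C\sqrt{\pi_k}\,\tau_k/M$ |
| $\omega_k$ | $q_k^{-1/3}/s$ |
| $h_k$ | $1/(\sqrt\kappa\,\omega_k)=(4sB)^{1/4}q_k^{1/3}$ |
| $c_0$ | a positive constant that may change between lines |

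The assumptions on $\rho$ and $\lambda$ give $q_k\asymp1$, $\tau_k\asymp T$ and $\tau_j-\tau_k=O(1)$. Hence $M\asymp T\sqrt C$. Since $\sum_k\pi_k\psi(\tau_k)=O(\lambda\sqrt C)$, we have $F_0\sim\lambda M$. Moreover, uniformly in $k$,

$$
\langle V\rangle=1,\quad V_k\sim\frac{\sqrt{q_k}}{m_{1/2}},\quad \langle V\omega\rangle\to1,\quad \frac{V_k}{h_k^2}\sim p_k,\quad \frac{h_k^2}{q_k}=4B\kappa\omega_k. \tag{3}
$$

Under (2), $T=o(\sqrt B)$ and $T/B+T/C=o(\kappa)$.

We use Bernstein's inequality in three standard forms. Let $Z$ be a sum of independent centered terms, each bounded by $b$ in absolute value, with total variance at most $v$. Then:

- $\mathbb P(|Z|>t)\le2\exp(-t^2/(2v+2bt/3))$;
- $\|Z\|_{L^p}=O(\sqrt v+b)$ for each fixed $p$;
- $\mathbb Ee^{tZ}\le e^{t^2v}$ when $|t|b\le1$.

### A.2 Proof

#### A.2.1 Lemmas

Let $W_a\in\mathbb R^C$ be row $a$ of $W$. Define

$$
P_a=c\,[W_a-\langle W_a\rangle]_+,\qquad b_a=\|P_a\|,\qquad \xi_a=\frac{\sqrt C\,P_a}{b_a},\qquad f_a(k)=\frac{\xi_{ak}}{\sqrt{q_k}},
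$$

with $\xi_a=\mathbf 1$ if $b_a=0$. Then $\langle\xi_a^2\rangle=\mathbb Ef_a(y_1)^2=1$, and nonnegativity gives $\langle\xi_a\rangle^2\ge1/C$.

Let $P$ be the matrix with rows $P_a$, and let $Q_{ak}=\sqrt{\pi_k}\,\mu_{ka}$. Put

$$
\Delta_a'=b_a^2+r_a^2-2b_a\mathbb E[f_a(y_1)g_{1a}],\qquad \Delta_a=b_a^2\Big(\langle\xi_a\rangle^2-\frac1C\Big)+\Delta'_a .
$$

Since $\mathbb Eg_{1a}^2\le r_a^2$, Jensen's inequality and the Cauchy–Schwarz inequality give

$$
\Delta_a\ge\Delta_a'\ge\mathbb E\big(g_{1a}-b_af_a(y_1)\big)^2\ge\|Q_a-P_a\|^2,\qquad \Delta_a'\ge(r_a-b_a)^2. \tag{4}
$$

**Lemma 1.** *Let $t_k=c\sum_aP_{ak}\mu_{ka}$. Then*

$$
F-F_0\ \ge\ \frac\lambda4\sum_k\sqrt{\pi_k}\,\big[|t_k-\tau_k|-1\big]_++\frac\lambda2\sum_a\Delta_a .
$$

*Proof.* The expected margin of class $k$, averaged over its $C-1$ competitors, is $c^2\sum_a(W_{ak}-\langle W_a\rangle)\mu_{ka}\le t_k$. By Jensen's inequality and the monotonicity of $\psi$, the expected loss of class $k$ is at least $\psi(t_k)$.

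The positive and negative parts of $W_a-\langle W_a\rangle$ have equal $\ell_1$ norms, and the negative part has at most $C-1$ nonzero entries. Hence

$$
\|W_a\|^2\ge\frac1{c^2}\Big(b_a^2+\frac{\|P_a\|_1^2}{C-1}\Big)=b_a^2\Big(1-\frac1C+\langle\xi_a\rangle^2\Big).
$$

Also, $b_a\mathbb E[f_a(y_1)g_{1a}]=P_a^\top Q_a$, so $\|W_a\|^2+r_a^2\ge\Delta_a+2P_a^\top Q_a$. Summing over $a$ gives

$$
F\ge\sum_k\phi_k(t_k)+\frac\lambda2\sum_a\Delta_a,\qquad \phi_k(t)=\pi_k\psi(t)+\lambda_C\sqrt{\pi_k}\,t .
$$

With $\eta_k=\lambda_C/\sqrt{\pi_k}\le1/2$,

$$
\phi_k'(\tau_k+u)=\lambda_C\sqrt{\pi_k}\Big(1-\frac1{\eta_k+(1-\eta_k)e^u}\Big).
$$

This derivative has the sign of $u$. Its absolute value is at least $\lambda\sqrt{\pi_k}/4$ when $|u|\ge1$. Finally, $\sum_k\phi_k(\tau_k)=F_0$. ∎

**Lemma 2.** *If $F\le(1+o(1))F_0$, the columns of $P$ satisfy*

$$
\sum_k\Big|\,\|P_{\cdot k}\|^2-\frac{MV_k}C\Big|=o(M),
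$$

*and so do the columns of $Q$. Consequently,*

$$
\operatorname{cone}=(1+o(1))\,\frac{m_{1/2}}{m_{1/4}^2}\cdot\frac{\|Q\mathbf 1\|^2-\|Q\|_F^2}{CM}. \tag{5}
$$

*Proof.* Lemma 1 and (4) give $\|P-Q\|_F^2=o(M)$ and

$$
\sum_k\sqrt{\pi_k}\,|t_k-\tau_k|\le\sqrt C+o(M)=o(M).
$$

Since $P_{\cdot k}^\top Q_{\cdot k}=\sqrt{\pi_k}\,t_k/c$, it follows that $\|P\|_F^2+\|Q\|_F^2=O(M)$. Therefore

$$
\sum_k\big|\|P_{\cdot k}\|^2-P_{\cdot k}^\top Q_{\cdot k}\big|\le\|P\|_F\|P-Q\|_F=o(M),
$$

and likewise for $Q$. This proves the first claim.

The numerator of the cone index is $\|Q\mathbf 1\|^2-\|Q\|_F^2$. Its denominator is $(\sum_k\|Q_{\cdot k}\|)^2-\|Q\|_F^2\sim CM\langle\sqrt V\rangle^2$. Now apply (3). ∎

Lemmas 1 and 2 use only $g\ge0$ and $\mathbb Eg_{1a}^2\le r_a^2$. They therefore also hold for $F_{\rm FR}$, with $r_a^2$ redefined as $\mathbb Eg_{1a}^2$.

**Lemma 3.** *Let $S$ be the average of $B$ independent copies $Y_i$ of a variable $Y\ge0$ with $\mathbb EY=1$. For every $L>0$,*

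$$
\operatorname{Var}\sqrt S\ \ge\ \frac{\mathbb E[Y\min(Y,L)]-2}{4B+2L+2}.
$$

*Proof.* Put $Y'=\min(Y,L)$, $\Gamma=\mathbb E[YY']$ and $Z=\frac1B\sum_i(Y_i'-\mathbb EY')$. We may assume $\Gamma\ge2$. Independence gives $\mathbb E[SZ]\ge(\Gamma-1)/B$, $\mathbb EZ^2\le\Gamma/B$, and

$$
\mathbb E[SZ^2]=\frac{\mathbb E[Y(Y'-\mathbb EY')^2]+(B-1)\operatorname{Var}Y'}{B^2}\le\frac{L\Gamma+1}{B^2}+\frac\Gamma B .
$$

Let $m=\mathbb E\sqrt S\le1$. Since $\mathbb EZ=0$, we have $\mathbb E[SZ]=\mathbb E[(\sqrt S-m)(\sqrt S+m)Z]$. By Cauchy–Schwarz,

$$
\frac{(\Gamma-1)^2}{B^2}\le\operatorname{Var}\sqrt S\cdot2\,\mathbb E[(S+1)Z^2]\le\operatorname{Var}\sqrt S\cdot\frac{\Gamma(4B+2L+2)}{B^2}.
$$

The claim follows from $(\Gamma-1)^2/\Gamma\ge\Gamma-2$. ∎

We next use the constraint (1) in each batch separately. Fix a neuron and drop its index. Define

$$
S=\frac1B\sum_if(y_i)^2,\qquad \Pi=\frac1{B\sqrt S}\sum_if(y_i)g_i,\qquad v_k=\frac{\xi_k}{h_k},
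$$

with $\Pi=0$ if $S=0$. By (1), $0\le\Pi\le r$. For $v>0$, put

$$
\chi(v)=\frac2v+\min(v^2,4)-3 .
$$

Then $\chi(v)=(v-1)^2(v+2)/v$ for $v\le2$, and $\chi(v)\ge1$ for $v\ge2$. We set $\xi_k^2\chi(v_k)=0$ when $\xi_k=0$.

**Lemma 4.** *There is a constant $K_1$ such that*

$$
H:=\kappa\langle\xi^2\omega\min(v^2,4)\rangle-\frac{K_1}B\ \le\ \operatorname{Var}\sqrt S .
$$

*Moreover,*

$$
\Delta=b^2\Big[\kappa\big(3\langle\xi^2\omega\rangle-1\big)-\frac{K_1}B-\frac1C\Big]+R, \tag{6}
$$

*where $R$ is the following sum of nonnegative terms:*

$$
\begin{aligned}
R={}&b^2\big(\langle\xi\rangle-\sqrt\kappa\big)^2+b^2\kappa\langle\xi^2\omega\chi(v)\rangle+b^2\big(\operatorname{Var}\sqrt S-H\big)\\
&+\big(r-b\,\mathbb E\sqrt S\big)^2+2b\,\mathbb E\big[\sqrt S(r-\Pi)\big].
\end{aligned} \tag{7}
$$

*Proof.* By (3), $f(k)^2=4B\kappa\omega_kv_k^2$. Apply Lemma 3 with $Y=f(y_1)^2$ and $L=16B\kappa\max_k\omega_k=O(\sqrt B)$. We have

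$$
\mathbb E[Y\min(Y,L)]\ge4B\kappa\langle\xi^2\omega\min(v^2,4)\rangle .
$$

The last average is $O(1)$, so the first claim follows.

By exchangeability, $\mathbb E[f(y_1)g_1]=\mathbb E[\sqrt S\,\Pi]$. Since $\mathbb ES=1$,

$$
\Delta'=b^2\operatorname{Var}\sqrt S+\big(r-b\,\mathbb E\sqrt S\big)^2+2b\,\mathbb E\big[\sqrt S(r-\Pi)\big].
$$

For $\xi_k>0$ we have $\xi_k=\sqrt\kappa\,\omega_k\xi_k^2/v_k$. Hence

$$
\langle\xi\rangle^2=\big(\langle\xi\rangle-\sqrt\kappa\big)^2-\kappa+\kappa\Big\langle\xi^2\omega\,\frac2v\Big\rangle .
$$

Substituting these two identities into the definition of $\Delta$ gives (6). ∎

For upper bounds, let $t_{kj}=\sum_a(W_{ak}-W_{aj})g_{1a}$. The tangent line of the logarithm gives

$$
\pi_k\,\ell_{\rm CE}(W^\top g_1,k)\le\pi_k\psi(\tau_k)+\frac{\lambda_C\sqrt{\pi_k}}{C-1}\sum_{j\ne k}\big(e^{\tau_k-t_{kj}}-1\big). \tag{8}
$$

**Lemma 5.** *Under (2), $\inf F\le F_0+\lambda M(\kappa+o(\kappa))$.*

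*Proof.* It suffices to treat $\varepsilon=0$. There are finitely many batches, so multiplying a class code by a constant tending to infinity recovers this case.

*Step 1: a random code.* Let $A$ contain each class $k$ independently with probability $p_k'=V_k/h_k^2\asymp B^{-1/2}$. Put $\nu=\langle h^2\mathbf 1_A\rangle$, so that $\mathbb E_A\nu=1$.

Call $A$ *admissible* if $|\nu-1|\le\delta$, where $\delta=(T\sqrt B/C)^{1/4}\to0$. The summands of $\nu$ are $O(\sqrt B/C)$. By Bernstein's inequality, $A$ is inadmissible with probability at most $2e^{-c_0T/\delta^2}$, which is smaller than every power of $1/C$. Excluding such sets thus changes the moments of $h\mathbf 1_A$ used below by negligible amounts, which we omit.

For admissible $A$, define within this proof

$$
\xi=h\mathbf 1_A,\qquad f=\xi/\sqrt q,\qquad \beta=\sum_l\pi_lf(l),\qquad \gamma=\sqrt{\nu-\beta^2}.
$$

For inadmissible $A$, set all four to zero. The nonzero values of $\xi$ and $f$ have order $B^{1/4}$. Hence $\beta=O(B^{-1/4})$ and $\gamma\to1$, uniformly over admissible sets.

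Take $d$ independent copies, one per neuron. Each neuron receives the input $z_i=f(y_i)$, the BN parameters $\sqrt{M/d}\,(\gamma,\beta)$, and the classifier row $\sqrt{M/(dC)}\,(\xi-\langle\xi\rangle)$. By (3), $\mathbb E_A\langle\xi\rangle=\langle p'h\rangle\sim\sqrt\kappa$. The expected penalty is therefore at most

$$
\frac{\lambda M}2\big(2-\mathbb E_A\langle\xi\rangle^2\big)\le\lambda M\Big(1-\frac\kappa2+o(\kappa)\Big). \tag{9}
$$

Let $\bar f$ and $\hat\sigma^2$ be the batch mean and variance of the values $f(y_i)$. Put

$$
u=\beta+\gamma\,\frac{f(y_1)-\bar f}{\hat\sigma},\qquad G=[u]_+,\qquad X=(\xi_k-\xi_j)G,\qquad \bar\tau=\frac M{\sqrt C}\asymp T .
$$

Then $t_{kj}=\frac{\bar\tau}d\sum_aX_a$ and $\bar\tau\,\mathbb E_A[\xi_kf(k)]=\tau_k$.

*Step 2: one neuron.* Fix an admissible $A$ and define

$$
D=\frac1{B\gamma^2}\sum_i\big(f(y_i)-\beta\big)^2-1 .
$$

Write $O_*(\cdot)$ for a bound in every fixed $L^p$ norm over the batch, uniform in $A$ and $k$. With or without conditioning on $y_1=k$, Bernstein's inequality gives

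$$
D=O_*(B^{-1/4}),\qquad \bar f-\beta=O_*(B^{-1/2}),\qquad \mathbb P(|D|>1/2)\le2e^{-c_0\sqrt B}.
$$

Call the batch *regular* for $A$ if $|D|\le1/2$. On a regular batch the mean of $f(y_i)^2$ is $O(1)$, so $\bar f=O(B^{-1/4})$. Since $\hat\sigma^2=\gamma^2(1+D)-(\bar f-\beta)^2$, on such a batch

$$
\frac\gamma{\hat\sigma}=1-\frac D2+O\big(D^2+(\bar f-\beta)^2\big),\qquad \frac\gamma{\hat\sigma}\ge1-\frac D2 .
$$

Given $y_1=k$, we can write

$$
u=f(k)+\Big(\frac\gamma{\hat\sigma}-1\Big)\big(f(k)-\beta\big)-\frac\gamma{\hat\sigma}(\bar f-\beta).
$$

On every batch, $G$ and $|D|$ are $O(\sqrt B)$, so irregular batches are negligible in $L^p$. We obtain

$$
G=\begin{cases}f(k)(1-D/2)+O_*(B^{-1/4}),&k\in A,\\ O_*(B^{-1/2}),&k\notin A.\end{cases} \tag{10}
$$

In particular, $G=f(k)+O_*(1)$ for $k\in A$. We also have the pointwise bounds

$$
\begin{cases}
f(k)(1-D/2)-O(B^{-1/4})\le G\le O(B^{1/4}),&k\in A,\ \text{regular batch},\\
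f(k)(1-D/2)-\tfrac32f(k)\le G\le O(B^{1/2}),&k\in A,\ \text{any batch},\\
0\le G\le\beta,&k\notin A .
\end{cases} \tag{11}
$$

The second lower bound holds because $D\ge-1$ and $G\ge0$.

*Step 3: the mean margin.* For fixed admissible $A$, exchangeability gives

$$
\mathbb E[f(y_1)G]\ge\mathbb E[f(y_1)u]=\beta^2+\gamma\,\mathbb E\hat\sigma .
$$

Apply $\sqrt{1+x}\ge1+x/2-x^2/8-|x|^3$, valid for $x\ge-1$, to $x=D-(\bar f-\beta)^2/\gamma^2$. Since $\mathbb ED=0$ and $\mathbb ED^2\le(\mathbb Ef(y_1)^4+\beta^4)/(B\gamma^4)$, we get

$$
\mathbb E[f(y_1)G]\ge\nu-(1+o(1))\frac{\mathbb Ef(y_1)^4}{8B}-O(B^{-3/4}).
$$

By (3), the average of $\mathbb Ef(y_1)^4$ over $A$ is $\langle Vh^2/q\rangle\sim4B\kappa$. From now on, $\mathbb E$ also averages over the code. It follows that

$$
\sum_k\sqrt{\pi_k}\,\bar\tau\,\mathbb E[\xi_kG\mid y_1=k]=M\,\mathbb E[f(y_1)G]\ge M\Big(1-\frac\kappa2-o(\kappa)\Big).
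$$

For $j\ne k$, (10) gives

$$
\mathbb E[\xi_jG\mid y_1=k]=\frac{p_j'h_j\,p_k'h_k}{\sqrt{q_k}}+O(B^{-3/4}).
$$

Averaging over $j\neq k$ and summing with weights $\sqrt{\pi_k}\,\bar\tau$ yields $(1+o(1))M\langle p'h\rangle^2\sim M\kappa$. Therefore

$$
\sum_k\frac{\sqrt{\pi_k}}{C-1}\sum_{j\ne k}\mathbb E[\tau_k-t_{kj}\mid y_1=k]\le M\Big(\frac32\kappa+o(\kappa)\Big). \tag{12}
$$

*Step 4: fluctuations of the margin.* Condition on $y_1=k$, and put $U=\tau_k-t_{kj}$. We claim that, uniformly in $j\ne k$,

$$
\mathbb Ee^U\le1+\mathbb EU+o(T\kappa). \tag{13}
$$

Since $e^U-1-U\le U^2(1+e^U)/2$, it suffices by Cauchy–Schwarz to prove $\|U\|_{L^4}^2=o(T\kappa)$ and $\mathbb Ee^{2U}=O(1)$. Split $U=U'+U''$, where $U'=\tau_k-\bar\tau\,\mathbb E_AX$ depends only on the batch.

Given the batch, $U''$ is a sum of $d$ independent centered terms. By (11), $|X|=O(B^{3/4})$ if $k\in A$ and $|X|=O(1)$ otherwise. Thus $\mathbb E_AX^2=O(B)$ on every batch. Since $d\ge BT^2$, Bernstein's inequality gives $\mathbb E[e^{2U''}\mid\text{batch}]=O(1)$.

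By (10), $X=O_*(\sqrt B)$ when $k\in A$. Hence $\mathbb EX^4=O(B^{3/2})$, and Minkowski's inequality gives $\|\mathbb E_AX^2\|_{L^2}=O(\sqrt B)$. Expanding the fourth moment,

$$
\mathbb E(U'')^4=O\Big(T^4\Big(\frac B{d^2}+\frac{B^{3/2}}{d^3}\Big)\Big)=O(1/B).
$$

So $\|U''\|_{L^4}^2=O(\kappa)=o(T\kappa)$.

To treat $U'$, write

$$
\Lambda=\mathbb E_A[\xi_kf(k)D]=\frac1B\sum_i\varphi(y_i),\qquad \varphi(l)=\mathbb E_A\Big[\xi_kf(k)\Big(\frac{(f(l)-\beta)^2}{\gamma^2}-1\Big)\Big],
$$

where inadmissible sets contribute zero. We have $\sum_l\pi_l\varphi(l)=0$, $|\varphi(k)|=O(\sqrt B)$, and $|\varphi(l)|=O(1)$ for $l\ne k$. Every summand of $\Lambda$ is thus $O(B^{-1/2})$. Those with $i\ge2$ are independent and centered, with total variance $O(1/B+1/C)$. Consequently,

$$
\|\Lambda\|_{L^4}^2=O(1/B+1/C),\qquad \mathbb Ee^{2\bar\tau\Lambda}=O(1).
$$

By (10) and Minkowski's inequality, $U'=\bar\tau\Lambda/2+O_*(TB^{-1/2})$. Hence $\|U'\|_{L^4}^2=O(T^2/B+T^2/C)=o(T\kappa)$.

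It remains to bound $\mathbb Ee^{2U'}$. For a fixed batch, consider the event that $A$ is admissible and the batch is irregular for $A$. Let $\iota\in[0,2]$ be the sum of its probabilities given $k\in A$ and given $j,k\in A$. Step 2 shows that $\mathbb E\iota\le4e^{-c_0\sqrt B}$. Averaging (11) over $A$ gives, on every batch,

$$
U'\le\frac{\bar\tau}2\Lambda+O(1+T\iota).
$$

For each fixed $K$, convexity gives $\mathbb Ee^{KT\iota}\le1+e^{2KT}\mathbb E\iota=O(1)$, because $T=o(\sqrt B)$. By Cauchy–Schwarz, $\mathbb Ee^{2U'}=O(1)$. This proves (13).

*Step 5: conclusion.* Combine (8), (9), (12) and (13). Since $T\sum_k\sqrt{\pi_k}=O(M)$ and $\lambda-\lambda_C=o(\lambda\kappa)$, the average of $F$ over the random code is at most

$$
F_0+\lambda M\Big(\frac32\kappa-\frac12\kappa+o(\kappa)\Big).
$$

Some realization of the code does at least as well as the average. ∎

#### A.2.2 Proof of Theorems 1 and 2

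*The optimal value.* By Lemma 5, we need only consider sequences with $F\le(1+o(1))F_0$. For these, Lemma 2 and (3) give

$$
\sum_ab_a^2\sim M,\qquad \sum_ab_a^2\langle\xi_a^2\omega\rangle=\sum_k\omega_k\|P_{\cdot k}\|^2\sim M .
$$

Sum (6) over the neurons and apply Lemma 1. Since $1/B+1/C=o(\kappa)$,

$$
F\ge F_0+\lambda M\big(\kappa-o(\kappa)\big)+\frac\lambda2\sum_aR_a .
$$

Together with Lemma 5 and $F_0\sim\lambda M$, this proves the formula for $\inf F$. It also shows that a near-minimizer satisfies $\sum_aR_a\le\eta^2\kappa M$ for some positive sequence $\eta\to0$.

Call neuron $a$ *good* if $b_a>0$ and $R_a\le\eta\kappa b_a^2$, and *bad* otherwise.

*Bad neurons.* We have $\sum_{\rm bad}b_a^2\le\eta M$, so (6) gives $\sum_{\rm bad}\Delta_a=o(\kappa M)$. By (4),

$$
r_a^2\le2b_a^2+2\Delta_a,\qquad (\mathbb Eg_{1a})^2=O\big(b_a^2\langle\xi_a\rangle^2+\Delta_a'\big)=O\big(\Delta_a+b_a^2/C\big).
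$$

Therefore

$$
\sum_{\rm bad}r_a^2=o(M),\qquad \sum_{\rm bad}(\mathbb Eg_{1a})^2=o(\kappa M). \tag{14}
$$

We set $A_a=\emptyset$ for these neurons.

*Good neurons.* Fix a good neuron and drop its index. All estimates in this part are uniform over good neurons. From (7) and $H=O(\kappa)$,

$$
\langle\xi\rangle\sim\sqrt\kappa,\quad \langle\xi^2\chi(v)\rangle=o(1),\quad \operatorname{Var}\sqrt S=O(\kappa),\quad r\sim b,\quad \mathbb E[\sqrt S(r-\Pi)]=o(\kappa r).
$$

Define $A=\{k:v_k\ge1/2\}$, $\hat\xi=h\mathbf 1_A$ and $\hat f=\hat\xi/\sqrt q$. We claim that

$$
\langle\hat\xi\rangle\sim\sqrt\kappa,\qquad \mathbb E\big(g_1-r\hat f(y_1)\big)^2=o(r^2),\qquad \mathbb E\big|g_1-r\hat f(y_1)\big|=o(\sqrt\kappa\,r). \tag{15}
$$

Checking the ranges $v_k<1/2$, $1/2\le v_k\le2$ and $v_k>2$ shows that $(\xi_k-\hat\xi_k)^2\le\xi_k^2\chi(v_k)$. Hence $\langle(\xi-\hat\xi)^2\rangle=o(1)$. With (4) and $\Delta=O(\kappa b^2)$, this proves the second claim in (15).

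Since $\langle\xi^2\rangle=1$ and $\xi\ge h/2$ on $A$, we have $\langle\mathbf 1_A\rangle=O(\kappa)$. For $0<v<1/2$ we have $\chi(v)\ge1/(2v)$, so

$$
\langle\xi\mathbf 1_{A^c}\rangle\le2\sqrt\kappa\,\langle\xi^2\omega\chi(v)\rangle=o(\sqrt\kappa).
$$

Applying Cauchy–Schwarz on $A$ now gives $\langle|\xi-\hat\xi|\rangle=o(\sqrt\kappa)$, which proves the first claim.

For the third claim, the event $y_1\in A$ contributes $o(\sqrt\kappa\,r)$, by the second claim and Cauchy–Schwarz. To treat its complement, consider a batch with $S\ge1/4$ and put $g_i^\perp=g_i-\Pi f(y_i)/\sqrt S$. By (1),

$$
g_i\le2rf(y_i)+|g_i^\perp|,\qquad \frac1B\sum_i(g_i^\perp)^2\le r^2-\Pi^2\le4r\sqrt S\,(r-\Pi).
$$

On the other batches, the mean of the $g_i$ is at most $r$. Chebyshev's inequality gives $\mathbb P(S<1/4)=O(\kappa)$. By exchangeability,

$$
\mathbb E\big[g_1\mathbf 1_{y_1\notin A}\big]\le2r\,\mathbb E\big[f(y_1)\mathbf 1_{y_1\notin A}\big]+\sqrt{4r\,\mathbb E[\sqrt S(r-\Pi)]}+O(\kappa r)=o(\sqrt\kappa\,r).
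$$

This proves (15).

*The code.* We restore the neuron index. The vectors in Theorem 2 satisfy $\hat\mu_{ka}=r_a\hat f_a(k)$, with $\hat f_a=0$ for bad neurons. We have $\|r\|^2\sim M$. Since $\|Q\|_F^2\le\mathbb E\|g_1\|^2\le\|r\|^2$, also $\mathbb E\|g_1\|^2\sim M$.

Part 1 of Theorem 2 follows from (14) and the second claim in (15). Part 2 follows from (14) and the first claim, because

$$
\langle\hat\xi_a\rangle=\frac s{C\sqrt\kappa}\sum_{k\in A_a}q_k^{1/3}.
$$

Part 1 and Jensen's inequality give $\sum_k\pi_k\|\mu_k-\hat\mu_k\|^2=o(M)$. By Lemma 2 and Markov's inequality,

$$
\|\hat\mu_k\|^2\sim\|\mu_k\|^2\sim MV_k/q_k
$$

for almost all classes. Let $\hat p_k$ be the share of neurons with $k\in A_a$. Then $\|\hat\mu_k\|^2=\|r\|^2\hat p_kh_k^2/q_k$, so $\hat p_k\sim V_k/h_k^2\sim p_k$. This proves part 3.

*The cone.* By definition, $\cos(\hat\mu_k,r)=\sqrt{\hat p_k}$. Thus $r^\top\hat\mu_k\asymp\sqrt\kappa\,M$ for almost all classes. By (14) and the third claim in (15),

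$$
\sum_k\pi_k\,|r^\top(\mu_k-\hat\mu_k)|\le\sum_ar_a\,\mathbb E|g_{1a}-\hat\mu_{y_1a}|=o(\sqrt\kappa\,M).
$$

Markov's inequality gives $\cos^2(\mu_k,r)\sim p_k$ for almost all classes.

Finally, $(Q\mathbf 1)_a=\sqrt C\,\mathbb E[q_{y_1}^{-1/2}g_{1a}]$. For good neurons, (15) shows that this equals $(1+o(1))\sqrt{C\kappa}\,r_a$. Using (14) for the rest,

$$
\|Q\mathbf 1\|^2=\Big\|\sum_k\sqrt{\pi_k}\,\mu_k\Big\|^2\sim C\kappa M. \tag{16}
$$

Since $C\kappa\to\infty$ and $\|Q\|_F^2\sim M$, equation (5) gives the stated cone index. The features are nonnegative and $q_k\asymp1$, so (16) also gives $\|\mu\|^2\asymp\kappa M$, as used in Sec. 4.2. ∎

#### A.2.3 Proof of Theorem 3

Lemma 1 gives the lower bound $F_0$ in both cases.

For the upper bounds, use one neuron per class and set the others to zero. Put $\theta_k^2=\sqrt{\pi_k}\,\tau_k/c$. Give neuron $k$ the classifier row $c\,\theta_k(\mathbf e_k-\mathbf 1/C)$, whose norm is $\theta_k$. Note that $\lambda\sum_k\theta_k^2=\lambda_CM$. Let $\hat\pi_l$ be the fraction of the batch with label $l$.

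By (8), it suffices to obtain a penalty of $(1+o(1/C))\lambda_CM$ together with the uniform bound

$$
\mathbb E\big[e^{\tau_k-t_{kj}}\mid y_1=k\big]\le1+o(T/C). \tag{17}
$$

*Case (a).* As in Lemma 5, we may assume $\varepsilon=0$. Take

$$
z_{ik}=\mathbf 1[y_i=k],\qquad \gamma_k=\theta_k\sqrt{1-\pi_k},\qquad \beta_k=\theta_k\sqrt{\pi_k}.
$$

The penalty is exactly $\lambda_CM$. Given $y_1=k$,

$$
t_{kj}=\tau_k\Bigg(\pi_k+\sqrt{\pi_k(1-\pi_k)\frac{1-\hat\pi_k}{\hat\pi_k}}\Bigg)-\tau_j\Bigg[\pi_j-\sqrt{\pi_j(1-\pi_j)\frac{\hat\pi_j}{1-\hat\pi_j}}\Bigg]_+ .
$$

In particular, $\tau_k-t_{kj}\le O(T)$ on every batch.

Put $D_l=\hat\pi_l/\pi_l-1$. Its conditional mean and second moment are $O(C/B)$, and $|D_l|=O(C)$ always. The event $|D_k|,|D_j|\le1/T$ fails with probability at most $4e^{-c_0B/(CT^2)}$. This is smaller than every power of $1/C$, so the failure event is negligible. On the event itself, Taylor expansion gives

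$$
\tau_k-t_{kj}=\frac{\tau_k}2D_k+O\Big(TD_k^2+\frac{T|D_j|}C\Big)=O(1).
$$

The left side of (17) is therefore at most

$$
1+O\Big(\frac{T^2C}B+\frac T{\sqrt{BC}}\Big)+o(1/C)=1+o(T/C).
$$

*Case (b).* Take $z_{ik}=\varsigma\,\mathbf 1[y_i=k]$, $\beta_k=0$ and $\gamma_k=L_k\sqrt\varepsilon/\varsigma$, and let $\varsigma\downarrow0$. Then

$$
g_{1k}\to L_k(1-\hat\pi_k)\,\mathbf 1[y_1=k].
$$

Choose $L_k$ so that, given $y_1=k$, this limit equals $\theta_kJ/\sqrt{\pi_k}$ with $\mathbb EJ=1$. The variable $1-J$ is a sum of $B-1$ independent centered terms of size $O(1/B)$, with total variance $O(1/(BC))$.

The penalty is thus $(1+O(1/(BC)))\lambda_CM$. Since $t_{kj}=\tau_kJ$ and $T=o(B)$, Bernstein's inequality bounds the left side of (17) by $1+O(T^2/(BC))=1+o(T/C)$.

*The cone.* In either case, suppose that the objective is $(1+o(1/C))F_0$. Lemma 1 gives $\sum_a\Delta_a=o(M/C)$. Hence

$$
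\|P\mathbf 1\|^2-\|P\|_F^2=C\sum_ab_a^2\Big(\langle\xi_a\rangle^2-\frac1C\Big)=o(M),
$$

and, by (4), $\|(P-Q)\mathbf 1\|^2\le C\|P-Q\|_F^2=o(M)$. Lemma 2 gives $\|P\|_F^2\sim\|Q\|_F^2\sim M$. Therefore $\|Q\mathbf 1\|^2-\|Q\|_F^2=o(M)$, and (5) yields $\operatorname{cone}=o(1/C)$. ∎

### A.3 Residual Blocks and Pooling

In the last stage of a ResNet, the outputs of $n$ BN layers are added along the residual path, with ReLUs in between and at the end. The result is then averaged over spatial positions. Let $r_a^2$ be the sum of the squared scaling and shifting parameters of channel $a$ in these $n$ layers.

The triangle inequality, $|[x]_+|\le|x|$, Jensen's inequality and Cauchy–Schwarz give (1) with $nr_a^2$ on the right. The substitution

$$
(g,W,r)\mapsto(n^{-1/4}g,\ n^{1/4}W,\ n^{1/4}r)
$$

restores (1), preserves the logits, and replaces $\lambda$ by $\lambda/\sqrt n$. Our lower bounds and the analysis of near-minimizers use no other property of the architecture beyond permutation symmetry.

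If each branch can output spatially constant class codes, the construction of Lemma 5 is realized by dividing its BN parameters equally among the branches. Theorems 1 and 2 then hold for the rescaled variables, with $\lambda/\sqrt n$ in place of $\lambda$.
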